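# Limits of Semidefinite Models for Minimax Stochastic Linear Optimization with Random Objective and Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-stage minimax stochastic linear optimization with known first and second moments, unrestricted support, finite second-stage cost, and a nonconstant convex nondecreasing piecewise linear disutility. Suppose that $n$ random parameters enter the second-stage objective and $m$ enter its right-hand side. We prove that all such instances have exact semidefinite formulations if and only if $m=0$ or $n\le3$. For $n=4$ and $m=1$, we construct an instance with no exact formulation of any size, even if the moments are fixed and exponential and power cones are allowed. We also give a risk-neutral family with $m=1$ for which computing the worst-case expected cost to high accuracy is NP-hard, although the second-stage dual has at most three extreme points for every cost vector. These lower bounds do not exclude approximation schemes.

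*Key words*: minimax stochastic optimization; moments; semidefinite representability; copositive matrices; exponential cone

## 1. Introduction

Consider the problem

$$\min_{x\in X}\ c'x+Z(x),\qquad Z(x)=\sup_{P\in\mathcal P}\mathbb E_P\big[\mathbb U(\mathcal Q(\tilde\xi,x))\big],\tag{1}$$

where $\xi=(\zeta,\eta)\in\mathbb R^n\times\mathbb R^m$ and

$$\mathcal Q(\xi,x)=\min\{q(\zeta)'w:\ Ww=h(\eta)-Tx,\ w\ge0\}.$$

The maps $q$ and $h$ are affine. The class $\mathcal P$ contains all distributions on $\mathbb R^{n+m}$ with mean $\mu$ and second moment matrix $S$. The disutility is $\mathbb U(z)=\max_{k\le K}(\alpha_kz+\beta_k)$, with all $\alpha_k\ge0$.

Bertsimas, Doan, Natarajan, and Teo [4] pose this problem with both sources of randomness, and then treat the sources separately. For a random objective ($m=0$), they give a semidefinite model of polynomial size. For a random right-hand side ($n=0$), they prove NP-hardness and give a semidefinite model with $K$ blocks for each extreme point of the second-stage dual. We determine how far these two models can be combined.

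The difficulty is visible in a small example. A buyer may purchase up to one unit of each of $n$ items at random net prices. The last item serves a random demand, with a unit penalty for shortage. Writing $t^+=\max(t,0)$ and $t^-=\max(-t,0)$, the second-stage cost is

$$\mathcal Q_n(\zeta,\eta)=\min_{w\in[0,1]^n}\big\{\zeta'w+(\eta-w_n)^+\big\}=\max_{0\le p\le1}\Big\{p\eta-\sum_{i<n}\zeta_i^--(\zeta_n-p)^-\Big\}.\tag{2}$$

For fixed $\zeta$, the dual has at most three extreme points, given by $p\in\{0,\zeta_n,1\}\cap[0,1]$. If either the prices or the demand are deterministic, [4] therefore gives a small semidefinite model. We show that with four random prices and a random demand there is none.

Several lines of work are related. The algorithm of Delage and Ye [6] handles an explicit maximum of functions concave in $\xi$, whereas (2) is a maximum of a continuum of them. Exact copositive or completely positive models are given by Natarajan et al. [17] under moment information and by Hanasusanto and Kuhn [13] for Wasserstein balls. See also Fan and Hanasusanto [9], and Xie [22] for tractable and NP-hard Wasserstein cases. Neither a copositive model nor an NP-hardness proof decides whether some large exact semidefinite model exists.

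Scheiderer [20] gave the first convex semialgebraic sets without a semidefinite representation. The work closest to our lower bound is that of Bodirsky, Kummer, and Thom [5], who prove that the copositive cone of order five is such a set. Averkov [2] and Saunderson [19] bound the expressive power of products of small cones. Our obstruction allows small cones together with semidefinite cones of arbitrary order.

### 1.1. Contributions and paper outline

We use the following assumptions.

**Assumption 1.** *The set $X$ is a nonempty polytope, and $\mathbb U$ is not constant.*

**Assumption 2.** *The matrix $W$ has full row rank, and $\mathcal Q(\xi,x)$ is finite for all $\xi\in\mathbb R^{n+m}$ and $x\in X$.*

**Assumption 3.** *The moments satisfy $S\succ\mu\mu'$.*

Assumption 2 replaces the complete recourse and dual feasibility conditions of [4]. It allows bounded recourse variables, as does the proof of their Theorem 2.1. Our examples are put in standard form by splitting free variables and adding slacks.

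For a quadratic function $\Phi(\xi)=\xi'Y\xi+y'\xi+y_0$, write $\langle\Phi\rangle=S\cdot Y+\mu'y+y_0$. Since $\mathcal Q$ grows at most quadratically, moment duality (Isii [15]) gives

$$Z(x)=\inf\{\langle\Phi\rangle:\ \Phi(\xi)\ge\mathbb U(\mathcal Q(\xi,x))\ \text{ for all }\xi\}.\tag{3}$$

A set or function is *definable* if it is described by a first-order formula over $\mathbb R$ using $+,\times,<,\exp$, and real constants. A closed convex cone is *admissible* if it is a positive semidefinite cone of any order, or a definable cone in a space of dimension at most 14. The three-dimensional exponential and power cones are admissible. A set is *conic representable* if it has the form

$$\{x:\ \exists z,\ A_l(x,z)\in\mathcal K_l,\ l=0,\dots,L\},\tag{4}$$

with affine maps $A_l$ and admissible cones $\mathcal K_l$.

A *conic formulation* of an instance is a conic representable set $\mathcal S$ such that

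$$Z(x)=\inf\{\langle\Phi\rangle:\ (x,\Phi)\in\mathcal S\}$$

for all $x\in X$ and all moments satisfying Assumption 3. It is a *semidefinite formulation* if it uses only semidefinite cones. Thus the moments enter the objective affinely, as in both models of [4], and the size is unrestricted.

The results are organized as follows.

1. In §2, we give a semidefinite formulation for $n\le3$ and arbitrary $m$.
2. In §3, we show that the risk-neutral problem with cost (2) has no conic formulation for $n\ge4$. For every $\mathbb U$ as above, we then construct an instance with $n=4$, $m=1$, mean zero, and identity covariance whose set of optimal decisions is not conic representable. This also excludes exact models that depend on the moments in an arbitrary way. The dimension bound 14 is best possible.
3. In §4, we show that evaluating the risk-neutral worst-case expectation of (2) to high accuracy is NP-hard when $n$ is part of the input.

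## 2. At most three random costs

For a basis $I$ of $W$, let $p_I(\zeta)$ be the basic dual solution, which is affine in $\zeta$. It is feasible on the polyhedron $D_I=\{\zeta:W'p_I(\zeta)\le q(\zeta)\}$. By Assumption 2, these polyhedra cover $\mathbb R^n$, and

$$\mathcal Q(\xi,x)=\max_{I:\ \zeta\in D_I}(h(\eta)-Tx)'p_I(\zeta).\tag{5}$$

For nonempty $D_I$, the closed cone generated by $\{1\}\times D_I$ is polyhedral. By Carathéodory's theorem, it is a finite union of cones $R\,\mathbb R^{n+1}_+$ with square matrices $R$. List the resulting pairs as $(I_i,R_i)$, $i=1,\dots,N$. Homogenize the quadratic function

$$\Phi(\xi)-\alpha_k(h(\eta)-Tx)'p_{I_i}(\zeta)-\beta_k\tag{6}$$

with a variable $\zeta_0$, and substitute $(\zeta_0,\zeta)=R_i\lambda$. Let $M_{ik}(x,\Phi)$ be the matrix of the resulting form in $(\lambda,\eta)$. It is affine in $(x,\Phi)$. This use of triangulation follows Anstreicher and Burer [1].

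**Theorem 2.1.** *Under Assumptions 1–3,*

$$\begin{aligned}Z(x)=\inf\ &\langle\Phi\rangle\\ \text{s.t. }&M_{ik}(x,\Phi)\succeq\begin{pmatrix}C_{ik}&0\\0&0\end{pmatrix},\quad C_{ik}\in\mathbb S^{n+1}\text{ copositive},\quad\forall\,i,k.\end{aligned}\tag{7}$$

*If $n\le3$, "copositive" can be replaced by "entrywise nonnegative," which gives a semidefinite formulation.*

*Proof.* By (5) and $\alpha_k\ge0$, the constraint in (3) says that each function (6) is nonnegative on $D_{I_i}\times\mathbb R^m$. By scaling and continuity, this holds exactly when every $M_{ik}$ defines a nonnegative form on $\mathbb R^{n+1}_+\times\mathbb R^m$. The constraints in (7) clearly imply this property.

Conversely, suppose that a matrix $M$ has the property. Then $M_{22}\succeq0$, and each column of $M_{21}$ lies in the range of $M_{22}$. Minimizing over $\eta$ shows that $C=M_{11}-M_{12}M_{22}^\dagger M_{21}$ is copositive, and $M\succeq\operatorname{diag}(C,0)$.

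Finally, a copositive matrix of order at most four is the sum of a positive semidefinite and a nonnegative matrix (Diananda [7]). ∎

For $n=0$, model (7) reduces to that of [4, Theorem 3.2].

## 3. Four random costs and one random right-hand side

We derive an obstruction to conic representations in §3.1. We apply it to (2) in §3.2 and to an instance with fixed moments in §3.3.

### 3.1. An obstruction to conic representations

For $F\in\mathbb S^5$ and $u\in\mathbb R^4$, put $f_F(u)=(u,1)'F(u,1)$. Let $\Delta=\operatorname{conv}\{0,e_1,\dots,e_4\}$, and let $a\circ u$ denote the coordinatewise product. The Horn matrix

$$H=\begin{pmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{pmatrix}$$

is copositive (Hall and Newman [12]). It is invariant under cyclic shifts, and $y'Hy=(y_1-y_2+y_3)^2$ when $y_4=y_5=0$.

Our argument adapts the strategy of [5], which reduces a semidefinite representation to a sum of squares with rational exponents and shows that the Horn form has no such expression. We must also handle real exponents, logarithms, and summands that are not squares.

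We use four standard consequences of Wilkie's theorem [21] that the real exponential field is o-minimal (see van den Dries [8]).

- **(D1)** A definable subset of $\mathbb R$ is a finite union of points and intervals.
- **(D2)** A bounded definable function of $t>0$ has a limit as $t\downarrow0$.
- **(D3)** A definable function on an open set is continuous on a dense open subset.
- **(D4)** A definable family of nonempty sets has a definable selection.

The first lemma is the usual duality argument behind cone factorizations (Gouveia et al. [10]).

**Lemma 3.1.** *Let $\mathcal S$ be nonempty and conic representable. It has a representation (4), with $(x,z)$ restricted to an affine subspace, in which an affine function $\ell$ is nonnegative on $\mathcal S$ if and only if*

$$\ell(x)=\gamma+\sum_lB_l\cdot A_l(x,z)\tag{8}$$

*on that subspace for some $\gamma\ge0$ and $B_l\in\mathcal K_l^*$. Moreover, $\operatorname{cl}\mathcal S$ is conic representable.*

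*Proof.* Replace each cone by its smallest face containing $A_l(x,z)$ for all feasible $(x,z)$. Restrict $(x,z)$ so that $A_l(x,z)$ lies in the span of that face. Faces of admissible cones, viewed in their spans, are admissible, and so are their duals. Averaging feasible points shows that the new system is strictly feasible. Conic duality [3] now gives (8).

By (8), the cone $\mathcal S^*$ of affine functions nonnegative on $\mathcal S$ is conic representable. Apply this conclusion again to $\mathcal S^*$. A point $x$ lies in $\operatorname{cl}\mathcal S$ exactly when $\ell\mapsto\ell(x)$ is nonnegative on $\mathcal S^*$, which proves the last claim. ∎

A *system* on an open set $\Omega\subseteq\mathbb R^4_{>0}$ is a tuple $(V_0,\dots,V_L)$ of finite-dimensional spaces of definable functions on $\Omega$, with $\dim V_l\le14$ for $l\ge1$. It *certifies* $f$ if

$$f=\sum_js_j^2+\sum_{l=1}^Lv_l\quad\text{on }\Omega,\qquad s_j\in V_0,\quad v_l\in V_l,\quad v_l\ge0.\tag{9}$$

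Factoring a Gram matrix shows that $\dim V_0$ squares always suffice.

**Lemma 3.2.** *No system on $\mathbb R^4_{>0}$ whose spaces are invariant under all rescalings $u\mapsto a\circ u$, $a>0$, certifies $f_H$.*

*Proof.* Suppose that (9) holds for $f_H$ in such a system.

*Step 1: The form of the summands.* Let $V$ be one of the spaces. By (D3), there is a point at which all its elements are continuous. By invariance, they are continuous everywhere. In logarithmic coordinates, the rescalings therefore give a continuous representation of $\mathbb R^4$ on $V$, which acts by exponentials of commuting matrices.

The joint generalized eigenspaces of these matrices show that each element of $V$ is a finite sum $\sum_aP_a(\log u)u^a$, with polynomials $P_a$ and exponents $a\in\mathbb C^4$. They also show that the complexification of $V$ contains $u^a$ for every exponent that occurs. If $a$ were not real, $\operatorname{Re}u^a$ would have infinitely many isolated zeros on a line parallel to an axis, contrary to (D1). Hence all exponents are real, and each $v_l$ involves at most 14 of them.

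*Step 2: Extension to the boundary.* Substitute $u_i=y_i/y_5$, multiply each $s_j$ by $y_5$, and multiply each $v_l$ by $y_5^2$. Keeping the same names, we obtain

$$y'Hy=\sum_js_j(y)^2+\sum_lv_l(y),\qquad y\in\mathbb R^5_{>0}.\tag{10}$$

Let $\phi$ be one of the $s_j$ or $v_l$, with degree $d=1$ or $d=2$, respectively. Then $\phi=\sum_aP_a(\log y)y^a$, where $\sum_ia_i=d$ and $P_a(\lambda+t\mathbf 1)=P_a(\lambda)$.

By (10), $\phi$ stays bounded as $y_i\downarrow0$ with the other coordinates fixed. Group its terms by their growth $y_i^{a_i}(\log y_i)^j$. The coefficient of each unbounded group must vanish identically. Distinct products of powers and logarithms are linearly independent. Hence $a_i\ge0$ in every term, and $P_a$ does not involve $\lambda_i$ when $a_i=0$.

It follows that $\phi$ extends continuously to $\mathbb R^5_+$, where (10) still holds. Its restriction to a coordinate face consists of the terms whose exponents are supported on that face. Also, $P_{de_i}$ is the constant $\phi(e_i)$.

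*Step 3: Restriction to a face.* Set $y_4=y_5=0$ and $\ell=y_1-y_2+y_3$. By (10), $\phi$ vanishes on $\Pi=\{y\in\mathbb R^3_{>0}:\ell=0\}$. Collect the terms of this restriction with integer exponents into

$$R(\lambda,y)=\sum_{a\in\mathbb Z^3}P_a(\lambda)y^a.$$

We claim that

$$R(\lambda,y)=0\qquad\text{for all }\lambda\in\mathbb C^3,\ y\in\Pi.\tag{11}$$

Remove the three lines $y_i=0$ from the complex plane $\{\ell=0\}\subset\mathbb C^3$. In the remaining set there are loops along which $(y_1,y_2,y_3)$ has any prescribed winding numbers $\omega\in\mathbb Z^3$. Analytic continuation of the identity $\phi=0$ along these loops gives

$$\sum_aP_a(\log y+2\pi\mathrm i\omega)\,e^{2\pi\mathrm i a'\omega}\,y^a=0\qquad(\omega\in\mathbb Z^3,\ y\in\Pi).$$

Nonzero polynomial multiples of distinct characters of $\mathbb Z^3$ are linearly independent. The trivial character thus gives $R(\log y+2\pi\mathrm i\omega,y)=0$ for all $\omega$. Since $R$ is polynomial in $\lambda$, (11) follows.

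If $\phi=s_j$, then $R(0,\cdot)$ is a linear form vanishing on $\Pi$, so it is a multiple of $\ell$. Hence $s_j(e_1)=-s_j(e_2)$.

If $\phi=v_l$, then $\phi\ge0$, so $y_2\,\partial\phi/\partial y_2$ also vanishes on $\Pi$. The argument for (11), applied to this function, shows that $y_2\,\partial R/\partial y_2+\partial R/\partial\lambda_2$ vanishes for $y\in\Pi$. The second term vanishes there by (11). Thus the quadratic form $R(0,\cdot)$ vanishes to second order on $\Pi$, and

$$R(0,y)=v_l(e_1)(y_1-y_2+y_3)^2.\tag{12}$$

*Step 4: Going around the cycle.* Step 3 applies to any three cyclically consecutive coordinates. Since the cycle has odd length, $s_j(e_1)=0$ for every $j$.

By (12) and its shifts, $v_l(e_1)=\dots=v_l(e_5)$. Every pair of indices lies in a cyclically consecutive triple. If this common value were nonzero, all 15 exponents $e_i+e_j$ would therefore occur in $v_l$, contrary to Step 1. Evaluating (10) at $e_1$ now gives $1=0$. ∎

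Let $\mathcal G$ be the set of copositive matrices in $\mathbb S^5$ whose leading $3\times3$ block is positive definite.

**Lemma 3.3.** *A set $\mathcal F\subseteq\mathbb S^5$ is not conic representable if it has the following properties:*

*(i) $f_F\ge0$ on $\Delta$ for every $F\in\mathcal F$;*

*(ii) every $G\in\mathcal G$ has a positive multiple in $\mathcal F$.*

*Proof.* Suppose that $\mathcal F$ has a representation as in Lemma 3.1, with the semidefinite blocks merged into $\mathcal K_0$. Put $\Omega_i=(0,\infty)^i\times(0,\tfrac14)^{4-i}$. For $u\in\Omega_0$, the linear function $F\mapsto f_F(u)$ is nonnegative on $\mathcal F$. By (D4), its multipliers $\gamma(u)$ and $B_l(u)$ in (8) can be chosen definably. For feasible $(F,z)$,

$$f_F(u)=\gamma(u)+\big\|A_0(F,z)^{1/2}B_0(u)^{1/2}\big\|_{\mathrm{Frob}}^2+\sum_{l\ge1}A_l(F,z)\cdot B_l(u).$$

Let $V_0$ be spanned by $\sqrt\gamma$ and the entries of $B_0^{1/2}$, and let $V_l$ be spanned by the coordinates of $B_l$. This system on $\Omega_0$ certifies $f_F$ for all $F\in\mathcal F$, and hence for all $F\in\mathcal G$.

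The certified functions are closed under pointwise limits. Indeed, choose finitely many points on which evaluation is injective on each space. Along a convergent sequence, the summands in (9) are bounded at these points, so they have convergent subsequences.

For $a>0$ and $D=\operatorname{diag}(a,1)$, we have $D(H+\epsilon I)D\in\mathcal G$ for all $\epsilon>0$. The system therefore certifies every function $g_a(u)=f_H(a\circ u)$.

We show by induction that there is a system on $\Omega_i$ that certifies every $g_a$ and is invariant under rescaling of the first $i$ coordinates. Given such a system with $i<4$, let $\sigma_t$ multiply coordinate $i+1$ by $t$. For each of its spaces $V$, let $\widehat V$ consist of all finite pointwise limits

$$\hat v(u)=\lim_{t\downarrow0}v_t(\sigma_tu),\qquad u\in\Omega_{i+1},$$

where $t\mapsto v_t\in V$ has definable coefficients in a basis of $V$.

The set $\widehat V$ is a vector space of definable functions. Linearly independent limits have a nonsingular evaluation matrix at suitable points, and this matrix remains nonsingular for small $t$. Hence $\dim\widehat V\le\dim V$. Invariance in the first $i$ coordinates is inherited. Invariance in coordinate $i+1$ follows from $\hat v(\sigma_cu)=\lim_{t\downarrow0}v_{t/c}(\sigma_tu)$.

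Fix $a$. By (D4), choose a decomposition (9) of $u\mapsto g_a(\sigma_t^{-1}u)$ definably in $t$, and evaluate it at $\sigma_tu$. For each fixed $u$, the nonnegative summands add up to $g_a(u)$. All the functions in the decomposition are thus bounded as $t\downarrow0$, and they converge by (D2). The new system certifies $g_a$, which completes the induction.

The case $i=4$ contradicts Lemma 3.2. ∎

In particular, the copositive cone of order five is not conic representable. This extends the theorem of [5] to models with exponential and power cones.

Both applications below use the function

$$\psi_F(u)=\tfrac14u_4^2+f_F(u).$$

For $G\in\mathcal G$ and small $\theta>0$, the matrix $\theta G+\operatorname{diag}(0,0,0,\frac14,1)$ is positive definite, because the Schur complement of its leading block is $\operatorname{diag}(\frac14,1)+O(\theta)$. Consequently,

$$\psi_{\theta G}\text{ is convex and }\psi_{\theta G}\ge-1\qquad\text{for all small }\theta>0.\tag{13}$$

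### 3.2. The purchasing problem

**Theorem 3.1.** *The instance with $\mathbb U(z)=z$, no first-stage decision, and second-stage cost $\mathcal Q_n$ has a semidefinite formulation if $n\le3$. It has no conic formulation if $n\ge4$.*

*Proof.* The first claim follows from Theorem 2.1. Let $n\ge4$, and suppose that $\mathcal S$ is a conic formulation. Identify quadratic functions with symmetric matrices, and put $\mathcal M=\{\Phi:\Phi\ge\mathcal Q_n\}$.

Consider the functions $M\mapsto\inf_\Phi M\cdot\Phi$, with $\Phi$ ranging over $\mathcal M$ and over $\operatorname{cl}(\mathcal S+\mathbb S_+)$, respectively. Both are concave and upper semicontinuous, and both equal $-\infty$ outside $\mathbb S_+$. By (3) and homogeneity, they are finite and equal on the interior of $\mathbb S_+$. They therefore agree everywhere, and the two closed convex sets coincide. By Lemma 3.1, $\mathcal M$ is conic representable.

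Put $u=(\zeta_1,\zeta_2,\zeta_3,\zeta_n)$. The set

$$\mathcal F=\big\{F:\ (\eta-\tfrac14)^2+\tfrac14u_4+\psi_F(u)\ \text{ belongs to }\mathcal M\big\}$$

is then conic representable. Use the dual expression in (2), and optimize over $\eta$ and the remaining coordinates of $\zeta$. This shows that $F\in\mathcal F$ if and only if

$$\psi_F(u)+\tfrac14u_4+\sum_{i\le3}u_i^-+(u_4-p)^-\ \ge\ \tfrac14(p^2+p)\qquad\forall\,u\in\mathbb R^4,\ p\in[0,1].\tag{14}$$

Taking $u\in\Delta$ and $p=u_4$ gives property (i) of Lemma 3.3.

For (ii), let $G\in\mathcal G$. Since its leading block is positive definite, $f_G$ has a minimizer $u^p$ on $\mathbb R^3_+\times\{p\}$, and these minimizers are bounded for $p\in[0,1]$. Choose $\theta$ so small that $F=\theta G$ satisfies (13) and $\|\nabla f_F(u^p)\|_\infty\le\frac14$ for all such $p$.

Let $w=\nabla\psi_F(u^p)+\frac14e_4$. Optimality of $u^p$ gives $w_i\in[0,\frac14]$ and $w_iu^p_i=0$ for $i\le3$. Also, $w_4=\frac p2+\frac14+\partial_4f_F(u^p)\in[0,1]$. Convexity and $f_F(u^p)\ge0$ now give

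$$\psi_F(u)+\tfrac14u_4\ \ge\ \tfrac14(p^2+p)+\sum_{i\le3}w_iu_i+w_4(u_4-p).$$

Since $w_it\ge-t^-$ for every real $t$, inequality (14) follows. Thus (ii) holds, contradicting Lemma 3.3. ∎

### 3.3. Fixed moments

Theorem 3.1 leaves open models whose constraints are computed from the moments. We exclude them by letting the first-stage decision prescribe the optimal quadratic function in (3).

**Theorem 3.2.** *For every nonconstant $\mathbb U$, there is an instance of (1) satisfying Assumptions 1–3, with $n=4$, $m=1$, $\mu=0$, and $S=I$, for which neither the set of optimal first-stage decisions nor the epigraph of $Z$ over $X$ is conic representable.*

*Proof. Construction.* Quadratic functions on $\mathbb R^5$ form a space of dimension 21. Choose 21 points $(a_j,b_j)\in\Delta\times(0,\infty)$, with distinct $b_j$, such that no nonzero quadratic vanishes on all of them. They can be chosen one at a time, each reducing the dimension of the space of vanishing quadratics. Scale the $b_j$ so that they are at least 5 and differ pairwise by at least 5.

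Add the reflected points $(a_j,-b_j)$, and number the resulting points $j=1,\dots,42$. Let $P_0$ be the uniform distribution on them, and let $\mathcal P$ have the moments of $P_0$. The covariance matrix is positive definite, and $\tilde\zeta$ and $\tilde\eta$ are uncorrelated. Separate affine changes of $\zeta$ and $\eta$ thus give $\mu=0$ and $S=I$. We keep the original coordinates in the proof.

The first-stage decision is $F\in X=\{F\in\mathbb S^5:|F_{ij}|\le1\}$. For $j\le42$, put $c_j(F)=\psi_F(a_j)-b_j^2$, which is affine in $F$. For $j=43,\dots,47$, let $a_j$ run over the vertices of $\Delta$, and put $b_j=a_{j4}/2$ and $c_j(F)=0$. Define

$$\begin{aligned}\mathcal Q(\xi,F)&=\min_{\|w\|_\infty\le5}\Big\{\zeta'w+\max_j\big(2b_j\eta+c_j(F)-a_j'w\big)\Big\}\\&=\max_{\nu}\Big\{\sum_j\nu_j\big(2b_j\eta+c_j(F)\big)-5\Big\|\zeta-\sum_j\nu_ja_j\Big\|_1\Big\},\end{aligned}\tag{15}$$

where $\nu$ ranges over probability vectors. This is a linear program with finite value, with $\zeta$ in the objective and $(\eta,F)$ in the right-hand side.

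Choose $z_0$ inside an interval on which $\mathbb U$ is affine with slope $\alpha>0$. The second-stage cost of the instance is $z_0+\epsilon\mathcal Q$. Consider the normalized disutility

$$\mathbb V(z)=\frac{\mathbb U(z_0+\epsilon z)-\mathbb U(z_0)}{\alpha\epsilon}.$$

It is the maximum of $z$ and of functions $\alpha_kz/\alpha-\gamma_k/\epsilon$ with $\gamma_k>0$. Taking $w=0$ in (15) gives $\mathcal Q\le C(1+|\eta|)$, with $C$ independent of $F\in X$. We can therefore fix $\epsilon>0$ so small that

$$\mathcal Q\le\mathbb V(\mathcal Q)\le\max\{\mathcal Q,\ \eta^2-1\}.\tag{16}$$

Up to a positive factor and an additive constant, $Z(F)$ equals $\hat Z(F)=\sup_{P\in\mathcal P}\mathbb E_P[\mathbb V(\mathcal Q)]$.

Put $\Phi_F(\xi)=\eta^2+\psi_F(\zeta)$. Suitable choices of $\nu$ in (15) give

$$\mathcal Q\ge\Phi_F\ \text{ at }(a_j,b_j),\ j\le42,\qquad\mathcal Q\ge\Phi_F-f_F(u)\ \text{ at }(u,u_4/2),\ u\in\Delta.\tag{17}$$

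Using $P_0$, we obtain $\hat Z(F)\ge\langle\Phi_F\rangle$. We apply Lemma 3.3 to

$$\mathcal F=\{F\in X:\hat Z(F)=\langle\Phi_F\rangle\}.$$

*Property (i).* Let $u\in\Delta$. On quadratic functions, evaluation at $(u,u_4/2)$ is a linear combination of evaluations at the atoms of $P_0$. We can thus place a small mass $\delta>0$ at this point and adjust the 42 positive weights so that the moments are unchanged. By (16) and (17),

$$\hat Z(F)\ge\langle\Phi_F\rangle-\delta f_F(u).$$

Hence $f_F(u)\ge0$ for $F\in\mathcal F$.

*Property (ii).* Let $F=\theta G$ with $G\in\mathcal G$, where $\theta$ is so small that $F\in X$ and (13) holds. We show that $\mathcal Q\le\Phi_F$.

Fix $\nu$ in (15), and regard it as a distribution on the points $(a_j,b_j)$. Merge any mass on $j\ge43$ into its barycenter, which has the form $(u,u_4/2)$ with $u\in\Delta$. Let $(\tilde a,\tilde b)$ have the resulting distribution, with mean $(\bar a,\bar b)$. Since $\psi_F(u)-(u_4/2)^2=f_F(u)\ge0$,

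$$\sum_j\nu_jc_j(F)\le\mathbb E[\psi_F(\tilde a)-\tilde b^2].$$

Distinct atoms $(a,b)$ and $(\hat a,\hat b)$ satisfy $(b-\hat b)^2\ge16\ge5\|a-\hat a\|_2^2$. The matrix of the quadratic part of $\psi_F$ has norm at most 5. Expressing variances through two independent copies, we get

$$\mathbb E[\psi_F(\tilde a)]-\psi_F(\bar a)\le5\,\mathbb E\|\tilde a-\bar a\|_2^2\le\mathbb E[\tilde b^2]-\bar b^2.$$

The expression maximized in (15) is therefore at most

$$2\bar b\eta-\bar b^2+\psi_F(\bar a)-5\|\zeta-\bar a\|_1\le\eta^2+\psi_F(\zeta).$$

The last step uses convexity and $\|\nabla\psi_F\|_\infty\le5$ on $\Delta$. Thus $\mathcal Q\le\Phi_F$. By (13) and (16), also $\mathbb V(\mathcal Q)\le\Phi_F$, so $F\in\mathcal F$.

By Lemma 3.3, $\mathcal F$ is not conic representable. Since $\langle\Phi_F\rangle$ is affine in $F$, the set $\mathcal F$ is the projection of a hyperplane section of the epigraph of $Z$. It is also the optimal set of (1) when the first-stage cost is the linear part of $-\alpha\epsilon\langle\Phi_F\rangle$. ∎

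**Corollary 3.1.** *Fix a nonconstant $\mathbb U$ and integers $n,m\ge0$. If $m=0$ or $n\le3$, every instance satisfying Assumptions 1–3 has a semidefinite formulation. Otherwise, some such instance has no conic formulation.*

*Proof.* The case $n\le3$ is Theorem 2.1. The case $m=0$ is [4, Theorem 2.1]. Its proof applies under Assumption 2 if the minimax step is taken over the convex hull of the basic feasible solutions.

In the remaining cases, add unused parameters to the instance of Theorem 3.2. Its function $Z$ is continuous. A conic formulation would therefore express the epigraph as the closure of a conic representable set, contrary to Lemma 3.1 and Theorem 3.2. ∎

The bound 14 cannot be raised. For $n=4$, model (7) uses only semidefinite cones and the copositive cone of order five, which is semialgebraic and has dimension 15.

## 4. Complexity with three dual extreme points

With deterministic costs, a short list of dual extreme points makes (1) tractable [4, Theorem 3.2]. With random costs, a list of three for each cost vector is not enough. As in [4], we reduce from the separation problem for (3).

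**Theorem 4.1.** *Given rational moments with $S\succ\mu\mu'$ and an integer $r$ in unary, it is NP-hard under Turing reductions to compute $Z(\mu,S)=\sup_{P\in\mathcal P}\mathbb E_P[\mathcal Q_n(\tilde\xi)]$ within $2^{-r}$.*

*Proof.* Minimizing a linear function minus the square of one variable over a rational polytope is NP-hard (Pardalos and Vavasis [18], Matsui [16]). After translation, scaling, and the addition of slacks, this is the problem of computing

$$\mathrm{OPT}=\max\{\tfrac14y_n^2-d'y:\ y\in\mathcal Y\},\qquad\mathcal Y=\{y\ge0:Ey=b\},$$

where $\mathcal Y$ is a nonempty polytope on which $y_n\le1$. The maximum is attained at a vertex $y^*$, so polynomially many bits of $\mathrm{OPT}$ determine it exactly.

By Hoffman's bound [14], one can compute $\kappa$ of polynomial bit length such that every $\zeta$ lies within Euclidean distance $\kappa(\sum_i\zeta_i^-+\|E\zeta-b\|_2)$ of $\mathcal Y$. Put $C=(1+\kappa)(1+\|d\|_1)$. For $\rho>0$, define

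$$\Phi(\xi)=C\eta^2+d'\zeta/C+\rho\|E\zeta-b\|_2^2.$$

Fix $\zeta$ and $p\in[0,1]$. Put $v=\sum_{i<n}\zeta_i^-+(\zeta_n-p)^-$ and $e=\|E\zeta-b\|_2$. Since $\zeta_n^-\le(\zeta_n-p)^-$, some $y\in\mathcal Y$ satisfies $\|y-\zeta\|_2\le\kappa(v+e)$. Also, $p-y_n\le v+\|y-\zeta\|_2$. It follows that

$$\tfrac14p^2-d'\zeta\le\mathrm{OPT}+C(v+e).$$

Since $p\eta-C\eta^2\le p^2/(4C)$ and $e-\rho e^2\le1/(4\rho)$, formula (2) gives

$$\mathcal Q_n(\xi)-\Phi(\xi)\le\frac{\mathrm{OPT}}C+\frac1{4\rho}\qquad\text{for all }\xi.\tag{18}$$

At $\xi^*=(y^*,y_n^*/(2C))$, the choice $p=y_n^*$ gives $\mathcal Q_n(\xi^*)-\Phi(\xi^*)\ge\mathrm{OPT}/C$.

Compute $R$ of polynomial bit length with $R\ge\|\xi^*\|_2^2+3(n+1)$, using a bound on $\mathcal Y$. For $0<\sigma<1$, consider the concave function $\Gamma=Z-\langle\Phi\rangle$ on the convex body

$$\mathcal B=\{(\mu,S):\ S\succeq\mu\mu'+\sigma^2I,\ \operatorname{tr}S\le R\}.$$

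It is bounded above by the right side of (18). The function $\mathcal Q_n$ is 1-Lipschitz in the $\ell_1$ norm. At mean $\xi^*$ and covariance $\sigma^2I$, we therefore have

$$\Gamma\ge\mathrm{OPT}/C-(n+1)\sigma-\sigma^2\operatorname{tr}Y,$$

where $Y$ is the quadratic part of $\Phi$. Choose first $\rho$ and then $\sigma$, both of polynomial bit length, so that $\max_{\mathcal B}\Gamma$ approximates $\mathrm{OPT}/C$ to the required accuracy.

The hypograph of $\Gamma$ over $\mathcal B$, truncated sufficiently far below, is a convex body with known inner and outer balls of polynomial encoding length. An algorithm for evaluating $Z$ gives a weak membership oracle for it. For such bodies, weak optimization reduces in polynomial time to weak membership (Grötschel et al. [11, §4.3]). The algorithm would therefore compute $\mathrm{OPT}$. ∎
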